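# Nearest Subspace Classification with Missing Data in Polylogarithmic Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider classification among $K$ subspaces of dimension at most $k\le\log_2K$ in $\mathbb R^M$, when each entry of the test sample is observed independently with probability $\delta$. Suppose that $\delta M\gtrsim\nu\varepsilon^{-2}\log K$, where $\nu$ is a coherence parameter. We construct a classifier that, with probability 0.9, finds a class whose complete-data residual is within a factor $1+\varepsilon$ of the smallest. It takes time $\delta M\cdot\mathrm{poly}(k,1/\varepsilon,\log(K/\delta))$ and memory $MK^{O(\kappa)}$, where $\kappa=k+\varepsilon^{-2}(\log\frac1\delta+\log\log\frac1\varepsilon)$. Conversely, for fixed $k,\varepsilon,\delta$ and large $K$, a classifier that reads $t$ memory blocks of $K^{2/3}$ bits must store $K^{\Omega((k+\varepsilon^{-2}\log(e/\delta))/t)}$ blocks. For classes with short descriptions, a variant of our classifier reads seven blocks. In that model the optimal memory exponent is therefore $\Theta(k+\varepsilon^{-2}\log(1/\delta))$ whenever $\delta\le1/\log(1/\varepsilon)$.**

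***Index Terms*—nearest subspace, missing data, multi-class classification, data structures, lower bounds**

## I. Introduction

The nearest subspace classifier (NSC) [1] models each class by a subspace and labels a test sample by its smallest projection residual. Balzano, Recht and Nowak [2] showed that a residual can be estimated from a few entries. Chi [3] built on this to obtain a classifier that tolerates missing entries in both training and test data. That classifier solves one least squares problem per class, which is costly when the number $K$ of classes is large. The usual remedy is to index the classes in advance. Missing data obstruct it, because each test sample comes with its own set of coordinates, and hence its own metric.

For complete data and classes that are single points, a $(1+\varepsilon)$-approximate answer can be found in time polylogarithmic in $K$ with memory exponent $O(\varepsilon^{-2})$ [4], [5]. This exponent is optimal for a bounded number of memory probes [6]. For subspaces, Magen [7] obtained fast queries with quasi-polynomial memory, and Mahabadi [8] obtained polynomial memory for lines. The reduction of Basri et al. [9] does not give a multiplicative guarantee; see the discussion in [10].

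With arbitrary missing entries, the search contains the partial match problem, for which strong lower bounds are known [11]. Related work treats point search with a few corrupted coordinates [12] and asymmetric similarity search among sets [13]. We know of no earlier result that gives a multiplicative guarantee for subspaces, in time sublinear in $K$, when most entries of the test sample are missing.

In this paper we show that randomly missing entries are compatible with polylogarithmic classification time, and we bound their cost in memory from both sides.

- Under an incoherence condition, Theorem 1 matches the complete-data NSC within a factor $1+\varepsilon$. The number of observed entries it needs is optimal in order, in the worst case, even among classifiers with unlimited time. The observation probability $\delta$ enters the memory exponent only through $\log(1/\delta)$, and the coherence does not enter it at all.
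- Theorem 2 shows that the terms $k$ and $\varepsilon^{-2}\log(1/\delta)$ in the exponent are both necessary for classifiers that read a bounded number of memory blocks.

Theorem 1 includes the case $\delta=1$, but our subject is $\delta<1$, where to our knowledge the result is new even for points. The results are theoretical, and the constants are not practical.

The main step is a short code for an incomplete vector, which can be decoded without knowing which entries were observed. The standard bound for a random projection of the zero-filled vector requires a length proportional to $1/\delta$. The length of our code grows like $\log(1/\delta)$. It combines coordinated weighted sampling, as used for inner products in [14], [15], with CountSketch [16]. We also use Meiser's point location method [17], [18], and the idea from [8] of repeatedly improving a current candidate. Our lower bound follows [19] in deriving hardness from expansion.

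Section II states the problem and the algorithm. Section III analyzes the algorithm, Section IV proves the lower bounds, and Section V concludes.

*Remark:* We write $\|\cdot\|$ for the Euclidean or spectral norm and $[n]=\{1,\dots,n\}$. The letters $C,c$ denote positive absolute constants that may change from line to line. In Sections II and III, time and memory are counted on a real RAM with square roots. Preprocessing time is not counted.

## II. Indexed Nearest Subspace Classifier

### A. Problem Formulation

The classes are affine subspaces $\mathcal S_i=c_i+\mathrm{range}(B_i)\subset\mathbb R^M$, $i\in[K]$, where $B_i$ has at most $k$ orthonormal columns. The usual NSC has $c_i=0$, and $k=0$ is nearest neighbor search. We assume $K\ge\max(2,2^k)$, which can be arranged by repeating classes. Put $\mathcal U=\bigcup_i\mathcal S_i$.

The test sample $y$ is fixed before any random choice is made. Let
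$$r_i=\mathrm{dist}(y,\mathcal S_i),\qquad r=\min_ir_i,$$
and fix $x^*\in\mathcal U$ with $\|y-x^*\|=r$. We observe $y$ on a set $\Omega$ that contains each coordinate independently with known probability $\delta\in(0,1]$, and we put $m=\delta M$. Given $\varepsilon\in(0,1/20]$, the goal is to find $i$ with $r_i\le(1+\varepsilon)r$.

Some incoherence is needed, since two classes might differ only in unobserved entries.

*Definition 1:* The coherence $\nu=\nu(y)$ is the least number $\nu\ge1$ such that
$$\|x-x^*\|_\infty\le\sqrt{\nu/M}\,\|y-x\|\qquad\text{for all }x\in\mathcal U.\tag{1}$$

For linear classes there are two ways to bound $\nu$ by the usual coherence $\mu(V)=\frac{M}{\dim V}\max_l\|P_Ve_l\|^2$.

- If $\mu(\mathcal S_i+\mathcal S_j)\le\mu$ for all $i,j$, then $\nu\le8k\mu$ for *every* $y$, because $\|x-x^*\|\le2\|y-x\|$.
- We always have $\nu\le4\max_i[k\mu(\mathcal S_i)+\mu((I-P_{\mathcal S_i})y)]$, where a zero residual contributes zero. To see this, write $x-x^*=(y-x^*)-(y-x)$ and split each term into its components along and orthogonal to its class. The bracket is the quantity that appears in [3, Lemma 3].

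Define
$$\langle u,v\rangle_\Omega=\frac1\delta\sum_{l\in\Omega}u_lv_l,\qquad\|v\|_\Omega^2=\langle v,v\rangle_\Omega,\qquad s_i=\min_{x\in\mathcal S_i}\|y-x\|_\Omega,$$
and let $p_i$ be a minimizer, chosen by a fixed rule. The classifier of [3] minimizes $s_i$ over all classes. Ours will compute only $O(\log K)$ of these numbers.

### B. Algorithm Details

Let $\alpha=c_0\varepsilon$, where $c_0$ is a sufficiently small absolute constant. The algorithm keeps a current class $j$, called the *anchor*. Write
$$p=p_j=c_j+B_j\theta,\qquad s=s_j,\qquad w=y-p.$$
Let $q_i=(I-B_iB_i^T)(c_i-p)$, so that $p+q_i$ is the projection of $p$ onto $\mathcal S_i$. Then $\|q_i\|\le\|w\|+r_i$, and
$$r_i^2-\|w\|^2=\|q_i\|^2-2\langle w,q_i\rangle-\|B_i^Tw\|^2.\tag{2}$$
We summarize the right side of (2), for all $i$ at once, by two short keys.

*The first key describes $p$.* As $\theta$ varies, $q_i$ stays in a subspace of dimension at most $k+1$ that depends only on $i$ and $j$. Its coordinates in a fixed orthonormal basis of that subspace are linear in $(\theta,1)$. Put $\eta=\alpha\sqrt{\delta/(k+1)}$. Compare each coordinate with the grid values $g\eta s$, for all integers $|g|\le\lceil1/(\alpha\eta)\rceil$. These comparisons are the signs of
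$$n=O\big(K(k+1)^{3/2}\alpha^{-2}\delta^{-1/2}\big)\tag{3}$$
linear forms in $(\theta,1,s)$, viewed as a vector in $\mathbb R^{k+2}$.

The first key is the leaf that this vector reaches in the search tree of Lemma 3, and it determines all the signs. Class $i$ is *discarded* if a coordinate of $q_i$ lies outside the range of the grid. This can happen only if $\|q_i\|>s/\alpha$. Otherwise, rounding gives a vector $u_i$, determined by the anchor and the leaf, such that
$$\|u_i-q_i/s\|\le\alpha\sqrt\delta,\qquad\text{and hence}\qquad\|u_i-q_i/s\|_\Omega\le\alpha.\tag{4}$$

*The second key describes $w$.* It is the code of Lemma 2 for the observed part of $w/s$. For every $v$, the code determines an estimate $f(v)$ of $\langle w/s,v\rangle_\Omega$.

*The table* has an entry for each anchor, leaf and code. For each class that is not discarded, fix a $\frac12$-net of the unit sphere in the domain of $B_i$, with at most $5^k$ points. Let $\beta_i$ minimize $\max_b|\langle\beta,b\rangle-f(B_ib)|$, where $b$ ranges over the net. Define
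$$\psi_i=\|u_i\|^2-2f(u_i)-\|\beta_i\|^2,\qquad\mathcal I=\{i:\psi_i\le-\tfrac12\}.\tag{5}$$
The entry stores a minimizer of $\psi_i$ and $T=\lceil\log_2(100K)\rceil+1$ independent uniform draws from $\mathcal I$. Labels that do not exist are omitted. The table depends on neither $y$ nor $\Omega$.

---

**Algorithm 1** Indexed Nearest Subspace Classifier

**Input:** the observed entries of $y$. **Output:** a label.

1. Set $j=1$.
2. For each round $1,\dots,T$:
   - Compute $p_j$ and $s_j$. If $s_j=0$, return $j$.
   - Compute the two keys. Read the minimizer and this round's draw from the table.
   - Among $j$ and these labels, make the one with the smallest $s_i$ the new anchor.
3. Return $j$.

---

## III. Theoretical Analysis

### A. Missing data in the residuals

The vector $y-x^*$ may be spiky, so $s_i$ need not be close to $r_i$. We show that the resulting error is almost the same for all classes.

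We use the matrix Bernstein inequality [20]. Let $Z_l$ be independent zero-mean $d_1\times d_2$ matrices with $\|Z_l\|\le R$, and suppose that $\|\sum\mathbb EZ_lZ_l^T\|$ and $\|\sum\mathbb EZ_l^TZ_l\|$ are at most $\sigma^2$. Then
$$\Pr\Big[\Big\|\sum Z_l\Big\|\ge x\Big]\le(d_1+d_2)\exp\Big(-\frac{x^2}{2\sigma^2+2Rx/3}\Big).$$
Write $D(u,v)=\langle u,v\rangle_\Omega-\langle u,v\rangle$.

*Lemma 1:* Suppose that $\delta=1$ or $m\ge C\nu\alpha^{-2}\log K$. With probability at least $0.96$, there is $\Delta\in[-r^2,49r^2]$ such that
$$|D(y-x,y-x')-\Delta|\le\alpha\|y-x\|\,\|y-x'\|\qquad\text{for all }x,x'\in\mathcal U.\tag{6}$$

*Proof:* The case $\delta=1$ is trivial. Otherwise put $e=y-x^*$ and $\Delta=D(e,e)$. By Markov's inequality, $\Delta$ lies in the stated interval with probability at least $0.98$.

Let $x_i$ be the projection of $y$ onto $\mathcal S_i$, and put $G_i=[B_i,\ (x_i-x^*)/r_i]$. If $r_i=0$, then $x_i=x^*$, and we take the last column to be zero. For $x=x_i+B_i\theta$,
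$$x-x^*=G_i(\theta,r_i),\qquad\|(\theta,r_i)\|=\|y-x\|.$$
We have $\|G_i\|^2\le5$. By (1), homogeneity and continuity, each row of $G_i$ has norm at most $\sqrt{\nu/M}$.

Let $\chi_l=1\{l\in\Omega\}$ and $W=\mathrm{diag}(\chi_l/\delta-1)$. The matrix $G_i^TWG_j$ is a sum of independent terms with $R=\nu/m$ and $\sigma^2=5\nu/m$. Bernstein's inequality and a union bound give $\max_{i,j}\|G_i^TWG_j\|\le\alpha/3$ with probability at least $0.99$.

Next, using $\frac12$-nets,
$$\max_i\|G_i^TWe\|\le2\max_v|\langle v,We\rangle|,$$
where $v$ ranges over at most $K5^{k+1}$ vectors with $\|v\|_\infty\le\sqrt{\nu/M}$. Symmetrize with random signs, and apply the sub-Gaussian maximal inequality conditionally on $\Omega$. This gives
$$\mathbb E\max_i\|G_i^TWe\|\le\frac C\delta\sqrt{\frac{\nu\log K}M}\;\mathbb E\Big(\sum_l\chi_le_l^2\Big)^{1/2}\le Cr\sqrt{\frac{\nu\log K}m}.$$
So this maximum is at most $\alpha r/3$ with probability at least $0.99$.

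Finally,
$$D(y-x,y-x')-\Delta=D(x-x^*,x'-x^*)-D(e,x-x^*)-D(e,x'-x^*).$$
Since $r\le\min(\|y-x\|,\|y-x'\|)$, each term has absolute value at most $\frac\alpha3\|y-x\|\|y-x'\|$. ∎

Denote the event of Lemma 1 by $\mathcal H$. On $\mathcal H$, taking $x=x'=p_i$ and $x=x'=x_i$ gives
$$(1-\alpha)r_i^2\le(1-\alpha)\|y-p_i\|^2\le s_i^2-\Delta\le(1+\alpha)r_i^2.\tag{7}$$
In particular,
$$s_i\le s_j\quad\Longrightarrow\quad r_i^2\le(1+3\alpha)r_j^2.\tag{8}$$

### B. Coding an incomplete vector

In the next lemma, the encoder and decoder share randomness drawn during preprocessing. The decoder does not know $\Omega$, and the number of codes does not depend on $M$.

*Lemma 2:* For each odd $L$, there is a randomized encoder of the observed entries of a vector that uses at most
$$\big(C\delta^{-1}\log(1/\alpha)\big)^{CL/\alpha^2}\tag{9}$$
codes, together with a decoder $f$, with the following property. Fix $\Omega$, $w$ and $v$ with $\|w\|_\Omega=1$ and $\|v\|_\Omega\le2(1+\|v\|)$. Then, with probability at least $1-e^{-L/8}$,
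$$|f(v)-\langle w,v\rangle_\Omega|\le60\alpha(1+\|v\|).\tag{10}$$
The shared randomness has expected size $O(ML/\alpha^2)$. Encoding takes expected time $|\Omega|L\cdot\mathrm{poly}(1/\alpha)$.

*Proof:* Replace $w$ by its zero-filled version divided by $\sqrt\delta$, and replace $v$ by $v/(2\sqrt\delta(1+\|v\|))$. It then suffices to estimate $\langle w,v\rangle$ within $30\alpha$ when
$$\|w\|=1,\qquad\sum_{l:w_l\ne0}v_l^2\le1,\qquad\|v\|^2\le1/\delta.$$

Put $\tau=\lceil\alpha^{-2}\rceil$ and $H=\lceil\tau\delta^{-1}\log(1/\alpha)\rceil$. Draw a Poisson process of points $\xi=(l,t)\in[M]\times(0,2]$, with intensity $\tau t\,dt$ for each $l$. Give each point an independent uniform sign $\sigma_\xi$ and an independent uniform bucket $h_\xi\in[H]$. Define
$$\phi_\xi=\mathrm{sgn}(w_l)\,1\{|w_l|<t\le2|w_l|\},\qquad g_\xi=\frac{v_l}t\,1\Big\{\alpha\le\frac{|v_l|}t\le\frac1\alpha\Big\}.$$
The code is the vector $z\in\mathbb Z^H$, and the estimate is $F$, where
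$$z_h=\sum_{\xi:h_\xi=h}\sigma_\xi\phi_\xi,\qquad F=\frac1\tau\sum_\xi\sigma_\xi g_\xi z_{h_\xi}.$$
No magnitude of $w$ has to be encoded, since the height $t$ of a selected point stands in for it.

Write $F=F_0+F_1+F_2$, where
$$F_0=\frac1\tau\sum_\xi\phi_\xi\frac{v_l}t,\qquad F_1=\frac1\tau\sum_\xi\phi_\xi\Big(g_\xi-\frac{v_l}t\Big),$$
$$F_2=\frac1\tau\sum_{\xi\ne\xi'}\sigma_\xi\sigma_{\xi'}g_\xi\phi_{\xi'}1\{h_\xi=h_{\xi'}\}.$$
The mean and variance formulas for Poisson sums give
$$\mathbb EF_0=\langle w,v\rangle,\qquad\mathrm{Var}\,F_0=\frac{\log2}\tau\sum_{l:w_l\ne0}v_l^2\le\alpha^2,$$
$$\mathbb E\sum_\xi\phi_\xi^2=\frac{3\tau}2,\qquad\mathbb E\sum_\xi g_\xi^2\le2\tau\log(1/\alpha)\|v\|^2.$$
If $|x|\notin[\alpha,1/\alpha]$, then $|x|\le\alpha(1+x^2)$. Hence $\mathbb E|F_1|\le\alpha(\frac32+\log2)$.

For $F_2$, average first over the signs and buckets. Then use the fact that the expected sum over distinct pairs of Poisson points factors:
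$$\mathbb EF_2^2\le\frac2{H\tau^2}\,\mathbb E\sum_{\xi\ne\xi'}g_\xi^2\phi_{\xi'}^2\le\frac{6\log(1/\alpha)\|v\|^2}H\le6\alpha^2.$$
Altogether, $\mathbb E|F-\langle w,v\rangle|\le6\alpha$.

If more than $3\tau$ points have $\phi_\xi\ne0$, the encoder outputs $z=0$ instead. By Chebyshev's inequality this has probability at most $2/(3\tau)<0.01$. The error is therefore at most $30\alpha$ with probability at least $3/4$. The code now always satisfies $\|z\|_1\le3\tau$, so it takes at most
$$2^{3\tau}\binom{H+3\tau}{3\tau}\le(CH/\tau)^{3\tau}$$
values.

Use $L$ independent copies, and let the decoder take the median. Hoeffding's inequality gives (10), and (9) follows from the count. The encoder visits only points with $l\in\Omega$, of which each copy has $2\tau|\Omega|$ on average. It writes $z$ as a sorted list of its nonzero entries. ∎

### C. Locating the fitted point

The next lemma is a form of Meiser's theorem [17], [18]. We include a proof because Section IV uses the structure of the tree.

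*Lemma 3:* Given $n$ linear forms on $\mathbb R^d$ and a number $\rho\ge d\ge2$, there is a search tree of depth at most $1+\lfloor\log_\rho n\rfloor$ and size $(n\rho)^{O(d)}$ with the following property. Every $z\ne0$ is routed, in time $\mathrm{poly}(\rho)$ per level, to a leaf that determines the signs of all the forms at $z$.

*Proof:* Let $\mathcal F$ be the set of forms whose sign is undetermined at a node. The sets $\{\lambda\in\mathcal F:\lambda(v)>0>\lambda(v')\}$, for $v,v'\in\mathbb R^d$, form a family of VC dimension $O(d)$. By the net theorem [21], some $\mathcal R\subset\mathcal F$ of size $O(\rho d^3\log(\rho d))$ meets every such set with more than $|\mathcal F|/(\rho d^2)$ elements. Add the $d$ coordinate forms to $\mathcal R$. For each nonzero sign pattern of $\mathcal R$ that occurs, store one vector with that pattern.

Given $z$, look up the stored vector $v_1$ with the same pattern, and subtract $\gamma_1v_1$, where
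$$\gamma_1=\min\{\lambda(z)/\lambda(v_1):\lambda\in\mathcal R,\ \lambda(v_1)\ne0\}>0.$$
No sign on $\mathcal R$ is reversed, and the rank of the vanishing forms increases. Repeating this at most $d$ times gives $z=\sum_h\gamma_hv_h$ with all $\gamma_h>0$. The sequence $(v_h)$ selects the child. It is determined by the first pattern and by successive extensions of a basis of the vanishing forms. So there are $|\mathcal R|^{O(d)}=\rho^{O(d)}$ children.

The sign of a form at $z$ is now determined, unless the form takes both strict signs on the $v_h$. No form in $\mathcal R$ does so. Summing over at most $d^2$ pairs shows that at most $|\mathcal F|/\rho$ forms remain. The bounds on depth and size follow. ∎

Algorithm 1 uses one tree per anchor, with $\rho=d=k+2$.

### D. Connecting the pieces

Call a class $j$ *good* if $r_j^2\le(1+\varepsilon)r^2$. Take $L$ to be an odd integer of size $C\log K$.

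*Lemma 4:* Fix $\Omega$ for which $\mathcal H$ holds. With probability at least $0.99$, the following holds for every anchor $j$ that is not good. We have $s_j>0$, no class with $r_i\le r_j$ is discarded, and every class that is not discarded satisfies
$$\big|s_j^2\psi_i-(r_i^2-r_j^2)\big|\le C_1\alpha(r_i^2+r_j^2).\tag{11}$$
Here $C_1$ is an absolute constant that does not depend on $c_0$.

*Proof:* Put $a=\|w\|$. By (7), $r_j^2\le a^2\le(1+3\alpha)r_j^2$. Since $j$ is not good, $-a^2/(1+\varepsilon)\le\Delta\le49a^2$. Hence (7) also gives
$$0<\tfrac12\sqrt\varepsilon\,a\le s\le8a.\tag{12}$$
If $r_i\le r_j$, then $\|q_i\|\le2a\le s/\alpha$, so class $i$ is not discarded.

Apply (6) to the pairs formed from $p$ and $p+q_i$. On taking differences, $\Delta$ cancels, and we get
$$|D(w,q_i)|\le\alpha a(2a+\|q_i\|),\qquad|D(q_i,q_i)|\le\alpha(2a+\|q_i\|)^2.\tag{13}$$
For a unit vector $b$, letting the points in (6) go to infinity along $B_ib$ gives
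$$|D(w,B_ib)|\le\alpha a,\qquad\|B_ib\|_\Omega^2\le1+\alpha.\tag{14}$$
By (12) and (13), $\|q_i\|_\Omega\le2\|q_i\|+s$. By (4), it follows that $\|u_i\|_\Omega\le2(1+\|u_i\|)$.

Thus Lemma 2 applies to $w/s$ paired with each $u_i$, and with each $B_ib$ for $b$ in the net. These vectors do not depend on the randomness of the code. Over all anchors there are at most $K^2(1+5^k)$ pairs, so (10) holds for all of them with probability at least $0.99$.

We now compare (5) with (2) term by term. By (4), (10), (12) and (13),
$$\big|s^2\|u_i\|^2-\|q_i\|^2\big|+\big|s^2f(u_i)-\langle w,q_i\rangle\big|\le C\alpha(a+\|q_i\|)^2.$$
Define $\beta^\circ$ by $\langle\beta^\circ,b\rangle=\langle w/s,B_ib\rangle_\Omega$. It fits the values $f(B_ib)$ on the net within $120\alpha$, and therefore so does $\beta_i$. Hence $\|\beta_i-\beta^\circ\|\le480\alpha$. Together with (12) and (14), this gives $\|s\beta_i-B_i^Tw\|\le C\alpha a$, and so
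$$\big|s^2\|\beta_i\|^2-\|B_i^Tw\|^2\big|\le C\alpha a^2.$$
Now (11) follows from (2), $\|q_i\|\le a+r_i$ and $|a^2-r_j^2|\le3\alpha r_j^2$. ∎

*Theorem 1:* Let $\varepsilon\in(0,1/20]$, $\delta\in(0,1]$ and $K\ge\max(2,2^k)$, and put
$$\kappa=k+\varepsilon^{-2}\Big(\log\frac1\delta+\log\log\frac1\varepsilon\Big).$$
Any $K$ affine subspaces of dimension at most $k$ in $\mathbb R^M$ can be indexed in $MK^{C\kappa}$ words so that the following holds. Let $y$ be fixed, and suppose that $\delta=1$ or
$$m=\delta M\ge C_0\,\nu(y)\,\varepsilon^{-2}\log K,\tag{15}$$
where $C_0$ is an absolute constant. Then, with probability at least $0.9$ over $\Omega$ and the preprocessing, Algorithm 1 returns $i$ with $r_i\le(1+\varepsilon)r$, in time $m\cdot\mathrm{poly}(k,1/\varepsilon,\log(K/\delta))$.

*Proof:* Condition on $\Omega$ and the randomness of the code, and assume the conclusions of Lemmas 1 and 4. The output has the smallest $s_i$ among the classes examined. By (8), and since $(1+3\alpha)(1+\varepsilon)\le(1+\varepsilon)^2$, it suffices to examine one good class. The algorithm stops early only at a good class.

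Call $j$ *remote* if $r_j>100r$. Suppose that an anchor is neither remote nor good. Apply (11) to a nearest class and to the stored minimizer $i$. This gives
$$r_i^2\le(1+10^5C_1\alpha)r^2,$$
so $i$ is good when $c_0$ is small enough. It remains to show that some anchor is not remote.

If $j$ is remote, then (7) gives $|s_j^2-r_j^2|\le0.01r_j^2$. By (11), the set $\mathcal I_j$ in the entry that is read satisfies
$$\{i:r_i^2\le0.45r_j^2\}\subset\mathcal I_j\subset\{i:r_i^2\le0.55r_j^2\}.\tag{16}$$
In particular, it contains a nearest class.

Let $i_0$ be this round's draw, and suppose that the next anchor $j'$ is also remote. By (8) and (16), every $i\in\mathcal I_{j'}$ has
$$r_i^2\le0.55(1+3\alpha)r_{i_0}^2<\min(r_{i_0}^2,\ 0.45r_j^2).$$
Thus $\mathcal I_{j'}\subset\{i\in\mathcal I_j:r_i<r_{i_0}\}$. Given the earlier rounds, $i_0$ is uniform in $\mathcal I_j$, so this last set has expected size at most $|\mathcal I_j|/2$. The set $\mathcal I_j$ is nonempty for every remote anchor. Therefore all $T$ anchors are remote with probability at most $K2^{-(T-1)}\le0.01$.

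For the memory, (3) and Lemma 3 bound the total size of the trees by $(K/(\alpha\delta))^{O(k+1)}$. This is $K^{O(\kappa)}$, because $2^k\le K$. By (9) there are $K^{O(\kappa)}$ codes, so the table also has size $K^{O(\kappa)}$. The classes and the shared randomness take $O(MK(k+1)+ML/\alpha^2)$ words on average.

Each round requires at most three least squares fits, one tree search, one encoding and one binary search in the table. This gives the stated time on average. Capping time and memory at 100 times these bounds costs at most $0.02$ in probability. The total failure probability is at most $0.08$. ∎

Memory can be traded for time.

*Corollary 1:* Fix $k,\varepsilon,\delta$ and $\gamma\in(0,1]$, and let $K$ be large. Under the assumptions of Theorem 1, the same accuracy and success probability are achieved with memory $O(MK^{1+\gamma})$ and time $mK^{1-c\gamma/\kappa}$.

*Proof:* Split the classes into groups of size about $K^{\gamma/(C\kappa)}$ and index each group, using the same code for all of them. Run Algorithm 1 on every group, and return the answer with the smallest $s_i$. The event $\mathcal H$ covers all classes at once. By (8), only the run on the group containing $x^*$ needs to examine a good class. ∎

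Missing entries in the training sets can be handled as in [3]. Suppose that the classes are linear, that $\|y\|=1$, and that the estimated projections satisfy $\|\hat P_i-P_i\|\le\zeta$ for all $i$. Then each residual changes by at most $\zeta$. If (15) holds for the estimated classes, Theorem 1 applied to them returns $i$ with
$$r_i\le(1+\varepsilon)r+3\zeta.$$
Bounds on $\zeta$ in terms of the training size, observation probability and eigengap are given in [3, Section III-A].

## IV. Lower Bounds

We use the cell-probe model. Preprocessing writes $N\ge2$ blocks of $K^{2/3}$ bits each. The classifier sees the incomplete test sample and reads $t$ blocks adaptively. Its computation is free, and it may share randomness with the preprocessing.

Call an instance *admissible* if it satisfies (15) and each class is specified by integer vectors with at most $K^{1/10}$ bits in total. A classifier is *correct* if, on every admissible instance, it returns $i$ with $r_i\le(1+\varepsilon)r$ with probability at least $0.9$. In this section $k,\varepsilon,\delta$ are fixed and $K\to\infty$.

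### A. Finding a planted class

*Lemma 5:* Let the classes $X_1,\dots,X_K$ be independent copies of $X$, and let $J$ be uniform on $[K]$. Given these, draw a query $Y$ from a law $P(\cdot\mid X_J)$ on a finite set. Let $Q$ be a probability measure on that set, let $b\le\log^2K$ be an integer, and put $\bar Q(A)=\max(Q(A),2^{-b})$. Suppose that
$$\mathbb E\big[P(A\mid X)^2\big]\le K^{1/10}\,\bar Q(A)^2\qquad\text{for every set }A.\tag{17}$$
Then a classifier with $t\lceil\log_2N\rceil\le b$ outputs $J$ with probability $o(1)$.

*Proof:* Fix the classifier's randomness, and reveal the addresses that it reads one bit at a time. Each history of address bits and block contents determines the set of queries consistent with it. Let $\mathcal A$ be the family of these sets over all possible histories. It does not depend on the classes, and $\log_2|\mathcal A|\le b+1+bK^{2/3}$.

Call $i$ *heavy* for $A$ if $P(A\mid X_i)>K^{1/5}\bar Q(A)$. By (17), this has probability at most $K^{-3/10}$, independently over $i$. By the Chernoff bound, a given $A$ has more than $6K^{7/10}$ heavy indices with probability at most $2^{-6K^{7/10}}$. So with probability $1-o(1)$, no set in $\mathcal A$ has that many. Fix classes with this property.

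The memory is now fixed, and the histories form a binary tree of depth at most $b$. Each level partitions the queries, so $\sum\bar Q(A)\le2$ on each level. No index is heavy for the root.

Let $A'$ denote the parent of $A$. By considering the first node at which $J$ becomes heavy, the probability that $J$ is heavy somewhere on the path of $Y$ is at most
$$\sum_A\frac1K\sum_{\substack{i\text{ heavy for }A\\ \text{but not for }A'}}P(A\mid X_i)\le6K^{-1/10}\sum_A\bar Q(A')\le24bK^{-1/10}.$$
The output is constant on each leaf. Hence the probability that it equals $J$, while $J$ is not heavy for the leaf, is at most $K^{-1}\sum_{\text{leaves}}K^{1/5}\bar Q(A)\le2K^{-4/5}$. ∎

### B. The memory exponent

*Theorem 2:* Fix $k\ge0$, $\varepsilon\in(0,1/20]$ and $\delta\in(0,1]$, and let $K$ be sufficiently large.

(a) Every correct classifier has
$$N\ge K^{c\,(k+\varepsilon^{-2}\log(e/\delta))/t}.$$
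For $k\ge1$, this holds even if the classes are restricted to linear subspaces.

(b) There is a correct classifier with $t=7$ and $N\le K^{C\kappa}$.

In particular, if $\delta\le1/\log(1/\varepsilon)$, the optimal exponent for seven probes is $\Theta(k+\varepsilon^{-2}\log(1/\delta))$.

*Proof of (a):* We give one distribution for each term.

*The cost of missing entries.* Let $M=2n$, where $n=\lceil C\delta^{-1}\varepsilon^{-2}\log K\rceil$, and let $X$ be uniform on $\{\pm1\}^n$. Class $i$ is the line spanned by $(X_i,\mathbf 1)$, or that single point if $k=0$. Put $\rho=10\varepsilon$. The test sample is $y=(Z,\mathbf 1)$, where each entry of $Z$ independently agrees with that of $X_J$ with probability $(1+\rho)/2$, and is its negative otherwise.

Put $\rho_i=\langle X_i,Z\rangle/n$. With probability $1-o(1)$, we have $|\rho_J-\rho|\le\varepsilon$ and $|\rho_i|\le\varepsilon$ for all $i\ne J$. The value of $r_i^2/M$ is $1-(1+\rho_i)^2/4$ for lines and $1-\rho_i$ for points. In both cases,
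$$\frac{r_i^2}{r_J^2}\ge\frac{1-\varepsilon}{1-6\varepsilon}>(1+\varepsilon)^2\qquad(i\ne J),$$
so $J$ is the only valid answer. For a point $x=\gamma(X_i,\mathbf 1)$ of a class, we have $\|x-x^*\|_\infty\le|\gamma|+1$ and $\|y-x\|\ge\sqrt M\max(\frac12,|\gamma|-1)$. Thus $\nu\le C$, and the instance is admissible.

Let $Y\in\{0,\pm1\}^n$ be $Z$ with its missing entries set to zero, and let $Q$ be the law of $Y$. The mask on the other $n$ coordinates can be treated as randomness of the classifier. Put $\Lambda=\log(e/\delta)$ and $\vartheta=8\rho^2/\Lambda$. We claim that
$$\mathbb E\big[P(A\mid X)^2\big]\le2^{b\vartheta}\,\bar Q(A)^2.\tag{18}$$
For $\vartheta\ge1$ this is immediate, since the left side is at most $Q(A)$.

Let $\vartheta<1$, and first consider a single coordinate. For all real $\lambda$,
$$\log\mathbb Ee^{\lambda Y}\le\min\big(|\lambda|,\ \tfrac12\delta\lambda^2e^{|\lambda|}\big)\le2\lambda^2/\Lambda.$$
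The last step uses the first bound when $|\lambda|\ge\Lambda/2$. Otherwise it uses the second, with $\delta e^{\Lambda/2}=e^{1-\Lambda/2}\le2/\Lambda$.

Take $g\ge0$ with $\mathbb Eg(Y)=1$, and put $x=\mathbb E[Yg(Y)]$. The variational formula for entropy gives
$$\mathbb E[g\log g]\ge\sup_\lambda(\lambda x-2\lambda^2/\Lambda)=\Lambda x^2/8.$$
Also $\mathbb E[g(Y)\mid X]=1+\rho xX$. With $p=2/(2-\vartheta)\in(1,2)$, Jensen's inequality under the law $gQ$ yields
$$\|g\|_{L^p}^2\ge\exp\big(\vartheta\,\mathbb E[g\log g]\big)\ge1+\rho^2x^2=\big\|\mathbb E[g(Y)\mid X]\big\|_{L^2}^2.$$
This hypercontractive inequality extends to $n$ independent coordinates by the usual induction with Minkowski's inequality, since $p\le2$. Applied to $1_A$, it bounds the left side of (18) by $Q(A)^{2-\vartheta}$, which proves the claim.

Lemma 5 now applies with $b=\lfloor\log_2K/(10\vartheta)\rfloor$. A correct classifier outputs $J$ with probability at least $0.9-o(1)$, and so
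$$t\log N\ge c\,\varepsilon^{-2}\log(e/\delta)\log K.\tag{19}$$

*The cost of the dimension.* Let $k\ge2$, and put
$$g=\lceil K^{1/20}\rceil,\qquad G=g^{k-1},\qquad H=K^2,\qquad W=kgH.$$
Draw $X=(a,a_0)$ uniformly from $[H]^{k-1}\times[W]$. Its class is the $k$-dimensional subspace
$$\{(u,v,z)\in\mathbb R^{k-1}\times\mathbb R\times\mathbb R:\ z=\langle a,u\rangle+a_0v\}.$$
The test sample is the point $(u,1,z)$ of class $J$, with $u$ uniform on $[g]^{k-1}$. Any other class contains it with probability at most $1/W$. So $J$ is the only valid answer with probability $1-o(1)$.

Repeat each coordinate $\lceil C\delta^{-1}\varepsilon^{-2}\log K\rceil$ times. Then $\nu\le k+1$, and the instance is admissible. We let the classifier see all of $Y=(u,z)$, and treat the mask as part of its randomness.

Let $Q$ be uniform on $[g]^{k-1}\times[2W]$. A given pair $(u,z)$ lies on a random class with probability at most $1/W$. Two pairs with different $u$ both do so with probability at most $1/(HW)$, as one sees by subtracting their equations. Two distinct pairs with the same $u$ never do. Hence
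$$\mathbb E\big[P(A\mid X)^2\big]\le\frac1{G^2}\Big(\frac{|A|}W+\frac{|A|^2}{HW}\Big)=\frac{2Q(A)}G+4kg\,Q(A)^2.$$
For large $K$, this gives (17) with $b=\lfloor\log_2G\rfloor$. Therefore $t\log N\ge ck\log K$. Together with (19), which suffices by itself when $k\le1$, this proves (a).

*Proof of (b):* Use the trees of Lemma 3 with $\rho=K^{1/4}$. By (3) there are $O(K)$ forms, so the depth is at most five. One block holds the set $\mathcal R$ of a node, with each form specified by a class description and two integers. The vectors attached to sign patterns are chosen by a fixed rule, so the classifier can recompute them. Every node is given the same number of child slots, so addresses can also be computed. The randomness of the code is shared.

A first block holds the descriptions of $\lceil2\sqrt K\log K\rceil$ independent uniformly drawn classes. Each table entry holds the description of its minimizer and, if $|\mathcal I|\le\sqrt K$, those of all classes in $\mathcal I$. Each of these items fits in one block, and there are $K^{O(\kappa)}$ blocks in total.

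The classifier takes as anchor the sampled class $j$ with the smallest $s_j$, and returns it if $s_j=0$. Otherwise it reads at most five tree nodes and one table entry. It returns the class with the smallest $s_i$ among $j$ and those in the entry.

Assume the conclusions of Lemmas 1 and 4. If $j$ is not remote, then $j$ or the minimizer is good, as in the proof of Theorem 1. If $j$ is remote, then (8) and (16) show that $\mathcal I_j$ contains no sampled class. With probability at least $1-1/K$, the sample meets each of the sets $\mathcal I_1,\dots,\mathcal I_K$ that has more than $\sqrt K$ elements. In that case $\mathcal I_j$ is listed in full, and it contains a nearest class. In either case a good class is examined, and (8) completes the proof. ∎

### C. The number of observed entries

Condition (15) cannot be improved in order, even with unlimited computation. Take the first distribution above, with $n=\lceil C\varepsilon^{-2}\log K\rceil$, and pad all vectors with zeros to any length $M\ge2n$. With probability $1-o(1)$, the coherence $\nu$ is of order $M/n$, and $J$ is the only valid answer.

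Each of the $n$ informative coordinates has $\chi^2$-divergence $\delta\rho^2$ from its law under $Q$. Hence $I(J;Y\mid X_1,\dots,X_K)\le n\delta\rho^2$. By Fano's inequality, success with probability $0.9$ requires $n\delta\ge c\varepsilon^{-2}\log K$, that is, $m\ge c\nu\varepsilon^{-2}\log K$.

## V. Conclusions

Under incoherence and independent random sampling, an incomplete test sample can be assigned to a $(1+\varepsilon)$-nearest subspace in time linear in the number of observed entries and polylogarithmic in the number of classes. For classifiers that read a bounded number of blocks, at least seven, the memory exponent has order $k+\varepsilon^{-2}\log(1/\delta)$ when $\delta\le1/\log(1/\varepsilon)$. In this model, polynomial memory suffices at each fixed observation rate, but no single polynomial suffices for all rates.

Two gaps remain. For larger $\delta$, our exponents differ by an additive term of order $\varepsilon^{-2}\log\log(1/\varepsilon)$. Also, the lower bound weakens as the number of probes grows, so it does not rule out smaller memory with polylogarithmically many probes.
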